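\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}

\title{A Short Proof of the Platform-Value Guarantee\\ in Online Experimentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter who is paid for statistically significant estimates can profit from noise. Soumalias, Mudd and Zaidi showed that this can cost a platform all of its value. They also showed that charging each test the expected payout of a null intervention restores a constant fraction of the optimum, about $0.1772$ at the $5\%$ level. We give a shorter proof of this guarantee, with the same constant at every significance level. The key is an explicit inequality between the two parties' payoffs that holds for harmful and beneficial interventions alike. It removes the need for a limiting argument and for any information about which tests the experimenter chooses. Sign alignment, previously an ingredient, becomes a corollary. We also show that the constant is optimal, and prove the companion guarantee for sample splitting for a slightly wider range of thresholds.
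\end{abstract}

\section{Introduction}
Online platforms let product teams decide how to spend testing traffic, and credit them with the measured effects of their launches. A noisy test of a useless feature then earns the team something and the platform nothing. Soumalias, Mudd and Zaidi \citep{smz} model this conflict as a budget allocation game and analyze two remedies, sample splitting and shrinkage.

Their analysis culminates in the platform-value guarantee for shrinkage \citep[Theorem~5]{smz}, which is our main target. Its proof first differentiates the experimenter's payoff to establish sign alignment. It then bounds the ratio of the two payoffs for beneficial interventions, using L'H\^opital's rule, continuity near zero, and a separate estimate away from zero. Next it shows that the experimenter's optimum contains no harmful test, so that the bound can be summed. Finally it compares the two optima.

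We keep that final comparison and replace what precedes it by two inequalities.
\begin{itemize}
\item \textbf{An upper bound for every test.} The experimenter's expected payoff is at most an explicit multiple of the platform's, \emph{whatever the sign of the effect}. The bound can therefore be summed over any allocation. It is proved in one display, and its constant is exact.
\item \textbf{A lower bound for beneficial tests.} At significance level $\alpha$, the experimenter's expected payoff is at least $1-\alpha/2$ times the platform's. This takes one more display.
\end{itemize}

Appendices~\ref{app:lemma} and~\ref{app:shrink} contain the whole argument for general $\alpha$. For completeness we prove all five theorems of \citep{smz}, under their original numbers. The main proof does not use the first three.

\section{Related Work}
The model, the mechanisms and the theorems are due to \citep{smz}, whose proof of the shrinkage guarantee is the only earlier one we know. From it we take the reduction to the signal-to-noise ratio and the closing comparison of optima. We also reuse their instance for Theorem~\ref{thm:zero} and their one-line argument for Theorem~\ref{thm:split}. Our lower bound fills a small omission in their proof, which shows that the payoff ratio is positive at each point but does not check that it stays away from zero for large effects.

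Detering null proposals through the cost of a test goes back to Tetenov \citep{tetenov} and Bates et al.\ \citep{bates}. Recent studies of delegated A/B testing consider posterior-mean scoring \citep{kessler} and affine contracts under limited liability \citep{liu}. These are different payment rules from the one analyzed here.

Our analytic tools are classical. The first step of our upper bound is the monotone likelihood ratio property of the normal family \citep{karlin}, and it amounts to the monotonicity of Mills' ratio (see \citep{gordon}). Our observation is that multiplying this comparison by the effect makes it valid for both signs. Relatedly, van Zwet and Cator \citep{vanzwet} study the exaggeration of significant estimates, with no charge subtracted, as a function of the signal-to-noise ratio.

\section{Formal Model}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $\alpha\in(0,1)$ and define $c>0$ by $1-\Phi(c)=\alpha/2$. An instance consists of an integer budget $B\ge1$ and $N$ interventions with effects $\mu_i\in\mathbb R$ and standard deviations $\sigma_i>0$, all known to a risk-neutral experimenter. An allocation $\bb$ is a vector of nonnegative integers with $\sum_i b_i\le B$. Untested interventions pay nothing to either party, so the sums below run over $i$ with $b_i>0$.

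For a tested intervention, put $s_i=\sigma_i/\sqrt{b_i}$ and $\lambda_i=\mu_i/s_i$. The test returns $\hat\mu_i\sim\mathcal N(\mu_i,s_i^2)$, and its launch indicator is $L_i=\mathbf 1\{\hat\mu_i>cs_i\}$. Define
\begin{equation}\label{eq:def}
P(\lambda)=\Phi(\lambda-c),\qquad
v(\lambda)=\lambda P(\lambda),\qquad
u(\lambda)=v(\lambda)+\phi(c-\lambda)-\phi(c).
\end{equation}
The launch probability is $P(\lambda_i)$, so the platform's expected value is
\[
W(\bb)=\sum_i\E[\mu_iL_i]=\sum_i s_iv(\lambda_i).
\]
Write $W^*=\max_{\bb}W(\bb)$. Dropping a test with $\mu_i\le0$ cannot lower $W$, so we fix a maximizer $\bb^*$ that tests only interventions with $\mu_i>0$.

\paragraph{The Incumbent Mechanism.}
The experimenter receives $\sum_i\hat\mu_iL_i$. Since $\int_a^\infty z\phi(z)\,dz=\phi(a)$,
\begin{equation}\label{eq:inc}
\E[\hat\mu_iL_i]=\mu_iP(\lambda_i)+s_i\phi(c-\lambda_i).
\end{equation}
Under each mechanism, $\bb_E$ denotes an arbitrary allocation maximizing the experimenter's expected reward.

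\section{Theoretical Results}

\subsection{Unadjusted Rewards Can Forfeit All Platform Value}
The first result explains why a remedy is needed.

\begin{theorem}\label{thm:zero}
Given $\alpha\in(0,1)$, $B\ge1$ and $V>0$, some instance with budget $B$ has $W^*>V$, yet $W(\bb_E)=0$ under the incumbent mechanism.
\end{theorem}
Appendix~\ref{app:zero} proves this by exchanging a single test.

\subsection{The Sample-Splitting Mechanism}
Fix $\gamma\in(0,1)$. Sample splitting decides each launch from $(1-\gamma)b_i$ units. Upon launch, it pays the experimenter the independent estimate from the other $\gamma b_i$ units. The platform's expected value becomes
\[
W_\gamma(\bb)=\sum_i\mu_iP\bigl(\sqrt{1-\gamma}\,\lambda_i\bigr).
\]

\begin{theorem}\label{thm:split}
Under sample splitting, the experimenter's expected reward from any allocation $\bb$ is $W_\gamma(\bb)$.
\end{theorem}

\begin{theorem}\label{thm:power}
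Let $\kappa=(1+\ln2)\sqrt{\pi/2}\approx2.122$. If $c\le\kappa$, then $W_\gamma(\bb_E)\ge(1-\gamma)W^*$ under sample splitting.
\end{theorem}
Both are proved in Appendix~\ref{app:split}. The original Theorem~\ref{thm:power} assumes $c\le2$, which makes power concave in the sample size. Our proof does not need concavity.

\subsection{The Shrinkage Mechanism}
Shrinkage keeps the incumbent launch rule and payment, but charges $s_i\phi(c)$ for each test. The platform's value is still $W$. By \eqref{eq:def} and \eqref{eq:inc}, the experimenter's expected reward is
\[
U(\bb)=\sum_i s_iu(\lambda_i).
\]
Set
\[
M=1+\frac{2c\,\phi(c)}{\alpha},\qquad
m=\inf_{\lambda>0}\frac{u(\lambda)}{v(\lambda)}.
\]

\begin{lemma}[Payoff Comparison]\label{lem:compare}
We have $u(\lambda)\le Mv(\lambda)$ for every real $\lambda$, and $m\ge1-\alpha/2$.
\end{lemma}
The lemma is proved in Appendix~\ref{app:lemma}. Both shrinkage theorems follow at once.

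\begin{theorem}[Sign Alignment]\label{thm:sign}
Under shrinkage, the expected reward from testing intervention $i$ is positive, zero or negative according as $\mu_i$ is positive, zero or negative.
\end{theorem}

\begin{theorem}[Platform-Value Guarantee]\label{thm:main}
For every $\alpha\in(0,1)$ and every instance, shrinkage achieves
\[
W(\bb_E)\ge\frac mM\,W^*,
\qquad\text{where}\qquad
\frac mM\ge\frac{1-\alpha/2}{1+2c\phi(c)/\alpha}>0.
\]
For $\alpha=0.05$, the factor $m/M$ is $0.1772$ to four decimal places.
\end{theorem}
The deductions are in Appendix~\ref{app:shrink}, and Section~\ref{sec:num} evaluates the constant. Appendix~\ref{app:tight}, which the proof does not need, shows that $m/M$ equals the factor of \citep{smz} and cannot be improved.

\section{Numerical Evaluation}\label{sec:num}
In \citep{smz}, the value $0.1772$ comes from numerically evaluating an infimum and a supremum over $\lambda>0$. Here $M$ is explicit, and only $m\approx0.9891$ remains. We verify this value from normal tables, so that no numerical search has to be trusted.

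Let $\alpha=0.05$. To the digits shown,
\begin{gather*}
c=1.959964,\qquad \phi(c)=0.0584451,\\
\phi(3.07)=0.0035836,\qquad \Phi(3.07)=0.9989297.
\end{gather*}
Hence $5.5820<M<5.5821$. At $\lambda_0=c+3.07$ we get $u/v=0.98908\ldots$, so $m<0.9891$.

To see that $m\ge0.989$, let $F=u-0.989\,v$. On $(0,2c]$ we have $\phi(c-\lambda)\ge\phi(c)$, so $u\ge v$ and $F>0$. On $[2c,\infty)$,
\begin{align*}
F'(\lambda)&=0.011\,P(\lambda)-(0.989\lambda-c)\,\phi(\lambda-c),\\
F''(\lambda)/\phi(\lambda-c)&=(\lambda-c)(0.989\lambda-c)-0.978\ \ge\ 0.978\,(c^2-1)>0,
\end{align*}
so $F$ lies above its tangent at $\lambda_0$ there. The tabulated values give $F(\lambda_0)>0.0004$ and $0<F'(\lambda_0)<0.0002$. Since $\lambda_0-2c<1.2$, this tangent is positive on $[2c,\infty)$. Thus $0.989\le m<0.9891$, and
\[
0.17717<m/M<0.17720.
\]

\section{Conclusion}
The shrinkage guarantee rests on the inequality $U\le MW$, which holds for every allocation, optimal or not. The guarantee is therefore robust to imperfect optimization. By the same proof, an experimenter who earns a fraction $\theta\in[0,1]$ of the best expected reward delivers at least $\theta(m/M)W^*$ to the platform, even if the allocation includes harmful tests.

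\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
\begin{proof}
Take one intervention with $\mu_0=2V+c$ and $\sigma_0=1$, and $B$ others with $\mu_j=0$ and $\sigma_j=(\mu_0+1)/\phi(c)$. One unit on intervention $0$ launches it with probability above $1/2$, so $W^*>V$.

By \eqref{eq:inc}, any test of intervention $0$ pays less than $\mu_0+1$ in expectation, while a one-unit test of a null intervention pays exactly $\mu_0+1$. If $b_0\ge1$, some null intervention is untested, and replacing the test of $0$ by a one-unit test of it is a strict gain. Hence $\bb_E$ tests only null interventions.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:split} and~\ref{thm:power}}\label{app:split}
\begin{proof}
The estimate that is paid has mean $\mu_i$ and is independent of the launch decision. This gives Theorem~\ref{thm:split}.

For Theorem~\ref{thm:power}, write $P(\lambda)=\int_0^\infty\phi(c-\lambda+t)\,dt$ and $P'(\lambda)=\phi(c-\lambda)$. Since $2e^y=e^{y+\ln2}\ge1+\ln2+y$,
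\[
\frac{2P(\lambda)}{P'(\lambda)}
=\int_0^\infty2e^{(\lambda-c)t}\,e^{-t^2/2}\,dt
\ \ge\ \kappa+(\lambda-c)\ \ge\ \lambda .
\]
So $P(\lambda)/\lambda^2$ is nonincreasing on $(0,\infty)$, and $P(\sqrt{1-\gamma}\,\lambda)\ge(1-\gamma)P(\lambda)$ there. With Theorem~\ref{thm:split}, this yields $W_\gamma(\bb_E)\ge W_\gamma(\bb^*)\ge(1-\gamma)W^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:lemma}
\begin{proof}
\emph{Upper bound.} For either sign of $\lambda$, we have $\lambda e^{\lambda(z-c)}\ge\lambda$ when $z\ge c$, and $\phi(c)/\phi(c-\lambda)=e^{\lambda^2/2-c\lambda}\ge1-c\lambda$. Apply these two facts in turn to $v(\lambda)=\int_c^\infty\lambda\phi(z-\lambda)\,dz$:
\begin{align*}
(M-1)\,v(\lambda)
&=\frac{2c}{\alpha}\,\phi(c-\lambda)\int_c^\infty\lambda e^{\lambda(z-c)}\phi(z)\,dz\\
&\ge c\lambda\,\phi(c-\lambda)
\ \ge\ \phi(c-\lambda)-\phi(c)
\ =\ u(\lambda)-v(\lambda).
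\end{align*}

\emph{Lower bound.} If $0<\lambda\le2c$, then $\phi(c-\lambda)\ge\phi(c)$, so $u(\lambda)\ge v(\lambda)$. If $\lambda>2c$, then, using $P(\lambda)\le1$,
\[
v(\lambda)-u(\lambda)
=\int_c^{\lambda-c}\!z\phi(z)\,dz
\le\lambda\bigl(P(\lambda)-\Phi(c)\bigr)
\le\lambda P(\lambda)\bigl(1-\Phi(c)\bigr)
=\frac\alpha2\,v(\lambda).
\]
In both cases $u(\lambda)\ge(1-\alpha/2)\,v(\lambda)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sign} and~\ref{thm:main}}\label{app:shrink}
\begin{proof}
By Lemma~\ref{lem:compare}, $u\ge mv>0$ for $\lambda>0$ and $u\le Mv<0$ for $\lambda<0$. Also $u(0)=0$. This is Theorem~\ref{thm:sign}.

For Theorem~\ref{thm:main}, sum $u\le Mv$ over the tests of $\bb_E$ and $u\ge mv$ over those of $\bb^*$, each with its weight $s_i$. Since $\bb_E$ maximizes $U$,
\[
M\,W(\bb_E)\ \ge\ U(\bb_E)\ \ge\ U(\bb^*)\ \ge\ m\,W^*.
\]
The bound on $m/M$ comes from the lemma, and its value at $\alpha=0.05$ from Section~\ref{sec:num}.
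\end{proof}

\subsection{Optimality of the Constant}\label{app:tight}
Let $q=u/v$ on $(0,\infty)$. As $\lambda\downarrow0$, we have $(\phi(c-\lambda)-\phi(c))/\lambda\to c\phi(c)$ and $P(\lambda)\to\alpha/2$, so $q(\lambda)\to M$. With Lemma~\ref{lem:compare}, this gives $M=\sup q$. Hence $m/M$ is the factor $\inf q/\sup q$ obtained in \citep{smz}.

Now fix $\lambda_1,\lambda_2,\eta>0$. Take $B=1$ and two interventions with
\[
\sigma_1=\frac{1+\eta}{u(\lambda_1)},\qquad
\sigma_2=\frac1{u(\lambda_2)},\qquad
\mu_i=\lambda_i\sigma_i .
\]
Under shrinkage their expected rewards are $1+\eta$ and $1$, so the experimenter tests the first. Therefore
\[
\frac{W(\bb_E)}{W^*}\le\frac{\sigma_1v(\lambda_1)}{\sigma_2v(\lambda_2)}
=(1+\eta)\,\frac{q(\lambda_2)}{q(\lambda_1)} .
\]
The infimum of the right side over $\lambda_1,\lambda_2,\eta$ is $m/M$, so no larger factor holds for all instances.

\end{document}
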